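# Offline Estimation under Adaptive Designs: An Equivalence with Online Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reductions from online estimation to offline estimation assume an estimator whose in-sample error stays small when covariates are chosen adaptively. Such an estimator sees all the data before answering, so it appears to be the weaker primitive. We ask: *is it actually weaker?*

1. *A lossless conversion.* For every convex outcome model, any offline estimator for a class $\mathcal F$ together with **one** additional function converts, as a black box, into an online estimator for $\mathcal F$. The error grows by a constant factor, and the conversion does not know $\mathcal F$. In Hellinger distance, the two minimax risks agree up to absolute constants.
2. *Minimax rates for regression.* Up to logarithms, the equivalence persists when the estimator knows the design. It also holds for Gaussian noise, with a second copy of $\mathcal F$ in place of the additional function.
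3. *Sharp limits.* Without any enlargement, offline error $o(\sqrt T)$ still implies online learnability, and $\sqrt T$ is the exact threshold. The rates, however, can be exponentially far apart.

Finally, we show that fixed-design rates return in Gaussian regression when the design sees only the estimator's outputs.

## 1 Introduction

We use the estimation framework of Foster, Han, Qian and Rakhlin (2024). An instance consists of a class $\mathcal F$ of maps from covariates $\mathcal X$ to values $\mathcal Z$, a kernel $\mathcal K$ from $\mathcal Z$ to outcomes $\mathcal Y$, and a loss $\mathsf D$ on $\mathcal Z$. In round $t$, a covariate $x_t$ is chosen and $y_t\sim\mathcal K(f^\star(x_t))$ is observed, for an unknown $f^\star\in\mathcal F$. An *online* estimator must estimate $f^\star(x_t)$ before seeing $y_t$. An *offline* estimator estimates the same values after seeing the whole sample.

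Under a fixed design, the offline problem can be far easier. Foster et al. asked whether offline estimators can nevertheless be turned into online ones in a black-box fashion. In their Oracle-Efficient Online Estimation (OEOE) protocol, the learner sees the covariates and the outputs of an offline oracle with error $\beta$. They obtain online error $O((\beta+1)\log|\mathcal F|)$ and prove that the factor $\log|\mathcal F|$ is necessary in that protocol.

Their oracle (Definition 1.1 there) must be accurate even when each covariate depends on earlier outcomes. The same requirement underlies confidence sets in bandits and reinforcement learning. For finite classes, the usual $\log|\mathcal F|$ bounds already meet it. We study its cost for general classes.

### 1.1 Our Setting: Offline Estimation under Adaptive Designs

A *design* $\pi$ is a possibly randomized rule that chooses $x_t$ from the past. An offline estimator maps $(x_t,y_t)_{t\le n}$ to fitted values $\hat z_1,\dots,\hat z_n\in\mathcal Z$, and may be randomized. Define
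$$\mathsf{Off}_T(\mathcal F)=\max_{n\le T}\ \inf_{\hat z}\ \sup_{\pi,\,f^\star\in\mathcal F}\ \mathbb E\sum_{t\le n}\mathsf D(\hat z_t,f^\star(x_t)).$$
Let $\mathsf{Off}^{\rm kn}_T(\mathcal F)$ be the same quantity with $\sup_\pi$ moved before the infimum, so that the estimator knows the design.

An online estimator sees $x_t$, draws a prediction $b_t$, and then sees $y_t$. The design may also use past predictions. Let $\mathsf{On}_T(\mathcal F)$ be the minimax value of $\mathbb E\sum_{t\le T}\mathsf D(b_t,f^\star(x_t))$. Predictions can serve as fitted values, so
$$\mathsf{Off}^{\rm kn}_T(\mathcal F)\le\mathsf{Off}_T(\mathcal F)\le\mathsf{On}_T(\mathcal F).$$

We reverse these inequalities after either of two small enlargements of the class.

- **One baseline.** On $\mathcal X\times\mathcal Z$, let $\mathcal F^+=\{(x,b)\mapsto f(x):f\in\mathcal F\}\cup\{f_0\}$, where $f_0(x,b)=b$.
- **Two copies.** On $\mathcal X\times\mathcal X$, let $\mathcal F^{(2)}$ consist of the maps $(x,x')\mapsto f(x)$ and $(x,x')\mapsto f(x')$ for $f\in\mathcal F$.

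Each enlargement at most doubles covering numbers, so neither affects the classical entropy bounds for fixed designs.

### 1.2 Contributions

**Black-box conversion.** An offline estimator for $\mathcal F^+$ with error $\beta$ yields an online estimator for $\mathcal F$ with error arbitrarily close to $4\beta$, in square loss or squared Hellinger distance (Theorem 3.1). The bound has no dependence on the size of $\mathcal F$ or on $T$. With a converse, this identifies the two minimax risks (Theorem 3.2).

**Statistical complexity.** For every bounded regression class, one expression in the sequential fat-shattering dimension determines the online risk and the enlarged offline risks up to logarithms (Theorem 4.1). The lower bounds apply to all estimators.

**Classes without enlargement.** For every bounded regression class, offline error $o(\sqrt T)$ implies online learnability (Theorem 4.2). The threshold is sharp. Some enlargement is necessary for an equivalence of rates: a class can have offline risk $O(\log^4T)$ and online risk $\Omega(T)$ (Theorem 4.3).

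## 2 Preliminaries

As in Foster et al., the loss is *metric-like*. It is symmetric, takes values in $[0,1]$, vanishes on the diagonal, and satisfies $\mathsf D(a,c)\le C_{\mathsf D}(\mathsf D(a,b)+\mathsf D(b,c))$. We suppress measurability questions, which do not arise when $\mathcal X$ is countable.

### 2.1 Examples

An outcome model is *convex* if $\mathcal K(\mathcal Z)$ is convex and totally bounded in total variation. Total boundedness is automatic for finite $\mathcal Y$.

**Conditional density estimation.** Here $\mathcal Z\subseteq\Delta(\mathcal Y)$ and $\mathcal K(z)=z$. The loss is $H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$, with $C_{\mathsf D}=2$.

**Regression.** We normalize $\mathcal Z=[1/4,3/4]$ and use square loss. The kernel is either $\mathrm{Ber}(z)$, which is convex, or $\mathcal N(z,1)$, which is not. In both cases
$$\mathrm{KL}(\mathcal K(z)\|\mathcal K(z'))\le\chi^2(\mathcal K(z)\|\mathcal K(z'))\le6(z-z')^2.\tag{1}$$
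A class is *binary* if it takes values in $\{1/4,3/4\}$. With the Bernoulli kernel, this is classification with random label noise.

### 2.2 Additional Notation

Throughout, $T\ge2$ and $c,C>0$ are absolute constants. For binary strings, $v\preceq u$ means that $v$ is a prefix of $u$.

A class *$\alpha$-shatters a tree of depth $d$* if there are covariates $x_v$ and numbers $s_v$ for $v\in\{0,1\}^{<d}$, and functions $f_u\in\mathcal F$ for $u\in\{0,1\}^d$, such that
$$f_u(x_v)\le s_v-\alpha/2\ \text{ if }v0\preceq u,\qquad f_u(x_v)\ge s_v+\alpha/2\ \text{ if }v1\preceq u.$$
The largest such $d$ is the sequential fat-shattering dimension $d_\alpha=d_\alpha(\mathcal F)$ (Rakhlin, Sridharan and Tewari, 2015). For binary classes and $\alpha\le1/2$, it equals the Littlestone dimension $\mathrm{Ldim}(\mathcal F)$.

### 2.3 Paper Organization

Section 3 gives the conversion, Section 4 treats regression, and Section 5 returns to the OEOE protocol. Related work and all proofs are in the appendix.

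## 3 A Lossless Black-Box Conversion

The idea is to hand the estimator our own predictions as the baseline coordinate. If those predictions were exactly right, the target would be $f_0$, and the estimator would have to agree with them. The estimator therefore defines a test that every correct forecaster passes.

By a minimax principle of Sandroni (2003) and Vovk and Shafer (2005), such a test can be passed without knowing the truth. On the real data, the estimator then agrees with both our predictions and $f^\star$.

**Algorithm 1 (Forecasting against the estimator).** The inputs are an offline estimator $\mathsf A$ and a tolerance $\varepsilon>0$.

1. Set $\eta=\varepsilon/(2T^2)$. Choose a finite $N\subseteq\mathcal Z$ such that $\mathcal K(N)$ is an $\eta$-net of $\mathcal K(\mathcal Z)$ in total variation.
2. On histories $h_t=(x_s,b_s,y_s)_{s\le t}$, define
$$V_T(h_T)=\mathbb E_{\mathsf A}\sum_{t\le T}\mathsf D(\mathsf A(h_T)_t,b_t),\qquad V_{t-1}(h)=\sup_{x\in\mathcal X,\,b\in N}\mathbb E_{y\sim\mathcal K(b)}V_t(h,x,b,y).$$
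3. In round $t$, observe $x_t$ and predict $b_t\sim\mu_t$, where
$$\mu_t\in\arg\min_{\mu\in\Delta(N)}\max_{z\in N}\mathbb E_{b\sim\mu,\,y\sim\mathcal K(z)}V_t(h_{t-1},x_t,b,y).$$

**Theorem 3.1 (Main conversion).** *Consider any convex outcome model and any metric-like loss. Suppose that $\mathsf A$ has expected error at most $\beta$ on samples of size $T$, for every design and every target in $\mathcal F^+$. Then for every design and every $f^\star\in\mathcal F$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t\le T}\mathsf D(b_t,f^\star(x_t))\le C_{\mathsf D}(2\beta+\varepsilon).$$

The algorithm uses neither $\mathcal F$ nor $\beta$. It also transfers target-dependent guarantees: if $\mathsf A$ has error $\beta(f)$ under $f$, the same proof gives $C_{\mathsf D}(\beta(f^\star)+\beta(f_0)+\varepsilon)$.

The algorithm observes outcomes and runs $\mathsf A$ on hypothetical data. It therefore lies outside the OEOE protocol, and the $\log|\mathcal F|$ lower bound does not apply. It is not computationally efficient.

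**Theorem 3.2 (Equivalence of minimax risks).** *In conditional density estimation with a convex outcome model, every class satisfies*
$$\tfrac14\,\mathsf{On}_T(\mathcal F)\le\mathsf{Off}_T(\mathcal F^+)\le322\,\mathsf{On}_T(\mathcal F)+32.$$
*The same holds for Bernoulli regression, with different absolute constants in the upper bound.*

In particular, consider Bernoulli regression classes $\mathcal F_d$ on $\mathcal Z^d$ such that $\mathcal F_{d+1}$ contains $\mathcal F_d$ and the last coordinate function. Linear, additive and monotone models have this form. Their risks interlace:
$$\mathsf{Off}_T(\mathcal F_d)\le\mathsf{On}_T(\mathcal F_d)\le4\,\mathsf{Off}_T(\mathcal F_{d+1}).$$
Thus the advantage of hindsight is worth at most one input dimension and a factor of four.

## 4 Statistical Complexity of Regression under Adaptive Designs

### 4.1 Minimax Rates

Section 3 leaves two questions open: whether knowing the design helps, and what happens for Gaussian noise. Define
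$$\rho_T(\mathcal F)=\sup_{\alpha>0}\min\{d_\alpha(\mathcal F),\,T\alpha^2\}.$$

**Theorem 4.1 (Minimax rates).** *For every regression class:*

*(a) For either kernel, $\mathsf{On}_T(\mathcal F)$, $\mathsf{On}_T(\mathcal F^+)$ and $\mathsf{On}_T(\mathcal F^{(2)})$ are at most $C(\rho_T(\mathcal F)+1)\log T$.*

*(b) For the Bernoulli kernel, $\mathsf{Off}^{\rm kn}_T(\mathcal F^+)\ge c\,\rho_T(\mathcal F)/\log T-C$.*

*(c) For either kernel, both $\mathsf{Off}_T(\mathcal F^{(2)})$ and $\mathsf{On}_T(\mathcal F)$ are at least $c\,\rho_T(\mathcal F)/\log^2T-C$.*

Part (a) is standard. The new content is the offline lower bounds. For example, if $d_\alpha\asymp\alpha^{-p}$, all of these risks equal $T^{p/(p+2)}$ up to logarithms, regardless of the classical entropy of $\mathcal F$.

For (c), we extract a subtree on which the class takes nearly the same two values at all nodes of each level. The design then follows two paths in this tree, one per coordinate, so that both explain the outcomes equally well.

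The same phenomenon appears in linear regression with Gaussian noise and a known design. Here the fixed-design risk is at most the dimension.

**Proposition 4.1.** *For $\mathcal F=\{x\mapsto\langle\theta,x\rangle:\theta\in\mathbb R^4\}$ on $\mathbb R^4$, with $\mathcal Z=\mathbb R$, square loss and standard Gaussian noise, $\mathsf{Off}^{\rm kn}_T(\mathcal F)\ge(T-1)/4$.*

### 4.2 Classes without Enlargement

**Theorem 4.2 (Offline estimation implies online learnability).** *For either kernel, let $16\le m\le T$ be an integer. If $d_\alpha(\mathcal F)\ge(3m)^{17\sqrt m}$, then*
$$\mathsf{Off}_T(\mathcal F)\ge\alpha^2\sqrt m/768.$$
*For binary classes, $\mathrm{Ldim}(\mathcal F)\ge m$ suffices, with $\alpha=1/2$. Consequently, for every regression class, $\mathsf{Off}_T(\mathcal F)=o(\sqrt T)$ implies $\mathsf{On}_T(\mathcal F)=o(T)$.*

For binary classes, this gives a dichotomy. The offline risk is $O(\log T)$ when the Littlestone dimension is finite, and $\Omega(\sqrt T)$ otherwise.

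Both the square root and the exponential requirement on $d_\alpha$ are unavoidable.

**Theorem 4.3 (Separations).** *For either kernel:*

*(a) The thresholds $x\mapsto\frac14+\frac12\mathbf 1\{x\ge\theta\}$ on $\mathbb R$ have $\mathsf{Off}_T\le\sqrt T$ and $\mathsf{On}_T\ge T/16$.*

*(b) For every $T$, there is a class with $d_{1/4}\ge T$, $\mathsf{On}_T\ge T/64$ and $\mathsf{Off}_T\le C\log^4T$.*

By Theorem 4.1(c), two copies of the class in (b) have offline risk $\Omega(T/\log^2T)$. So under adaptive designs, the union of two easy classes can be almost as hard as any class.

## 5 Application to Oracle-Efficient Online Estimation

Foster et al. (2024, Theorem 3.5) characterize oracle-efficient online classification by finite Littlestone dimension, taking the oracle as given. Theorem 4.2 shows that under label noise, the existence of an oracle with $\beta=o(\sqrt T)$ already forces this condition.

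Our lower bounds use designs that see the outcomes. In oracle-efficient decision making, the covariates may instead be chosen by a learner who sees only the oracle's outputs. This restriction restores the fixed-design rates.

**Proposition 5.1.** *Consider the Gaussian kernel, and let $L=\lfloor\log_2T\rfloor+1$. Suppose an estimator has error at most $\beta_0$ with probability $1-\delta/(2T)$ on every fixed design of size at most $T$, when the noise variance is $L$. Then there is an oracle that outputs $\hat f_t\in\mathcal F$ before round $t$ and has the following guarantee. If the design depends on the outcomes only through these outputs, then with probability at least $1-\delta$,*
$$\sum_{s<t}(\hat f_t(x_s)-f^\star(x_s))^2\le4L\beta_0\quad\text{for all }t\le T.$$

## 6 Discussion

In the settings studied here, an estimator that tolerates adaptive covariates and a minimal amount of model selection is statistically as strong as an online estimator. Sequential complexities are therefore necessary even for estimating a well-specified model at the observed covariates.

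### 6.1 Further Directions

We have not characterized $\mathsf{Off}_T(\mathcal F)$ for classes without enlargement. By Theorem 4.3, a characterization cannot be stable under unions, unlike the usual dimensions and entropies. We also leave open a general Gaussian lower bound for known designs, and the logarithmic factors in Theorem 4.1.

## References

- Abbasi-Yadkori, Pál and Szepesvári (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.
- Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev (2021). Adversarial laws of large numbers and optimal regret in online classification. *STOC*.
- Baraud (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields*.
- Ben-David, Pál and Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- Chen, Qian, Rakhlin and Zhivotovskiy (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
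- Daskalakis and Golowich (2022). Fast rates for nonparametric online learning: from realizability to learning in games. *STOC*.
- Dawid and Tewari (2020). On learnability under general stochastic processes. arXiv:2005.07605.
- Dwork, Naor, Pitassi and Rothblum (2010). Differential privacy under continual observation. *STOC*.
- Foster, Han, Qian and Rakhlin (2024). Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122.
- Hodges (1981). Encoding orders and trees in binary relations. *Mathematika*.
- Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Leiner, Duan, Wasserman and Ramdas (2021). Data fission: splitting a single data point. arXiv:2112.11079.
- Pach, Solymosi and Tardos (2011). Remarks on a Ramsey theory for trees. arXiv:1107.5301.
- Rakhlin and Sridharan (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*.
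- Rakhlin, Sridharan and Tewari (2015). Online learning via sequential complexities. *JMLR*.
- Sandroni (2003). The reproducible properties of correct forecasts. *Int. J. Game Theory*.
- Schalkwijk and Kailath (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory*.
- Vovk and Shafer (2005). Good randomized sequential probability forecasting is always possible. *JRSS B*.

# Appendix

## A Additional Related Work

**Adaptive designs.** Abbasi-Yadkori et al. (2012) turn online predictors into confidence sets under adaptive designs. Theorem 3.1 goes in the opposite direction. Lattimore (2023) proves lower bounds for adaptive linear and kernel regression. Chen et al. (2026) show that self-normalized martingales, and hence the in-sample error of least squares, can grow linearly in dimension two. Proposition 4.1 gives linear growth for every estimator in dimension four.

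**Other equivalences with online learning.** Online learning is known to be equivalent to certain martingale tail bounds (Rakhlin and Sridharan, 2017), adversarial laws of large numbers (Alon et al., 2021), and agnostic learning under general processes (Dawid and Tewari, 2020). These results do not give lower bounds for in-sample estimation of a well-specified model. Theorem 4.3 shows that such estimation can succeed when online learning fails.

**Borrowed techniques.**

- The minimax step in Theorem 3.1 comes from Sandroni (2003) and Vovk and Shafer (2005). Our contribution there is to build the test from an arbitrary offline estimator.
- The test in Theorem 3.2 follows the robust Hellinger tests of Le Cam, Birgé and Baraud (2011).
- Lemma B.1 uses the experts of Ben-David et al. (2009) and Rakhlin et al. (2015).
- Lemma B.2 adapts the signature count of Pach et al. (2011).
- Lemma B.3 is related to the extraction of thresholds from trees (Hodges, 1981; Daskalakis and Golowich, 2022).
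- Proposition 4.1 runs two feedback codes of Schalkwijk and Kailath (1966) on the same outcomes.
- Proposition 5.1 combines Gaussian data fission (Leiner et al., 2021) with the dyadic schedule of Dwork et al. (2010).

## B Technical Tools

This section concerns regression with either kernel.

**Lemma B.1.** *For $\alpha\ge T^{-1/2}$, the online risks of $\mathcal F$, $\mathcal F^+$ and $\mathcal F^{(2)}$ are at most $C(T\alpha^2+d_\alpha(\mathcal F)\log T)$.*

**Proof.** Assume $d_\alpha<\infty$. Partition $\mathcal Z$ into at most $T$ consecutive intervals of length $\alpha$, the last possibly shorter. Given a nonempty $V\subseteq\mathcal F$ and a covariate $x$, call an interval $I$ *full* if $\{f\in V:f(x)\in I\}$ is nonempty and has the same $d_\alpha$ as $V$. Two nonadjacent full intervals would give a deeper shattered tree for $V$. Hence some *default value* is within $\alpha$ of every point of every full interval.

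An expert is a list of at most $d_\alpha$ pairs (round, interval). It starts from $V=\mathcal F$. In unlisted rounds it predicts the default value, or anything if $V$ is empty. In a listed round it predicts a point of the listed interval and restricts $V$ accordingly. There are $M\le(1+T^2)^{d_\alpha}$ experts.

List the rounds in which the interval containing $f^\star(x_t)$ is not full. Each such round lowers the dimension of $V$, so this defines an expert. Its prediction $e_t^\star$ is within $\alpha$ of $f^\star(x_t)$ and is determined by $f^\star$ and $x_{1:t}$.

Let $q_t$ be the Bayes predictive law under a uniform prior on experts. On every path, $\prod_tq_t(y_t)\ge M^{-1}\prod_t\mathcal K(y_t\mid e_t^\star)$. By (1),
$$\mathbb E\sum_t\mathrm{KL}(\mathcal K(f^\star(x_t))\|q_t)\le\log M+6T\alpha^2.$$
Each $q_t$ is sub-Gaussian with variance proxy at most $2$. By the Donsker–Varadhan inequality, its mean $b_t$ satisfies $(b_t-f^\star(x_t))^2\le4\,\mathrm{KL}(\mathcal K(f^\star(x_t))\|q_t)$. This proves the bound for $\mathcal F$. For $\mathcal F^+$ and $\mathcal F^{(2)}$, at most $2M$ experts suffice. ∎

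In the next two lemmas, $k\ge2$ is an integer and $\epsilon=1/(2k)$. We divide $\mathcal Z$ into $k$ *cells* of length $\epsilon$, and identify the leaves of a shattered tree with their functions.

**Lemma B.2 (Uniform subtree).** *Suppose $d_\alpha(\mathcal F)\ge d\ge1$ and $\epsilon\le\alpha/2$. Then for some $m$ with*
$$\frac{\lfloor d/\log_2(2dk)\rfloor}{\log_2(1+dk^2)}\le m\le d,$$
*there are covariates $(x_v)_{v\in\{0,1\}^{<m}}$, functions $(f_u)_{u\in\{0,1\}^m}$ in $\mathcal F$, and values $a_j^0,a_j^1\in\mathcal Z$ such that*
$$a_j^1-a_j^0\ge\alpha/2,\qquad|f_u(x_{u_{<j}})-a_j^{u_j}|\le\epsilon\quad\text{for all }u,j.$$

**Proof.** *Step 1: two values per node.* Let $S$ be a set of at least two leaves of a shattered tree of depth $d$. Descend from the root, always entering the child with more elements of $S$. The $d$ abandoned children contain $|S|-1$ elements in total. So some node has at least $|S|/(2d)$ elements on each side.

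On each side of that node, keep the functions whose value at the node lies in the most popular cell. Each side retains at least $|S|/(2dk)$ functions. The two cell midpoints differ by at least $\alpha-\epsilon\ge\alpha/2$.

Starting from all $2^d$ leaves and recursing gives a complete tree of depth $n=\lfloor d/\log_2(2dk)\rfloor$. Color each node by its pair of midpoints.

*Step 2: one color per level.* Consider complete binary trees embedded in this tree, preserving ancestry and sides, in which all nodes of level $j$ share one depth $\ell_j$ and one color $c_j$. Call $((\ell_j,c_j))_j$ the *signature* of the embedded tree. Let $\Sigma(v)$ be the set of signatures found in the subtree at $v$, including the empty signature.

The set $\Sigma(v)$ contains $\Sigma(v0)\cup\Sigma(v1)$. It also contains one new signature for each element of $\Sigma(v0)\cap\Sigma(v1)$, obtained by prepending the depth and color of $v$. Thus $|\Sigma(v)|\ge|\Sigma(v0)|+|\Sigma(v1)|$, and the root has at least $2^n$ signatures.

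If the longest has length $m$, then $2^n\le(1+dk^2)^m$. Take an embedded tree with that signature, and choose one function on each side of each of its last-level nodes. ∎

Given $g\in\mathcal F$, a *$g$-anchored tree of depth $m$* consists of covariates $x_v$ and values $a_v\in\mathcal Z$ for $v\in\{0,1\}^{<m}$, and functions $f_u\in\mathcal F$ for $u\in\{0,1\}^m$, such that:

- If $v0\preceq u$, then $|f_u(x_v)-g(x_v)|\le\epsilon$.
- If $v1\preceq u$, then $|f_u(x_v)-a_v|\le\epsilon$ and $|f_u(x_v)-g(x_v)|\ge\alpha/2$.

**Lemma B.3 (Anchored subtree).** *If $m\ge1$ and $d_\alpha(\mathcal F)\ge(3m)^{2k}$, then some $g\in\mathcal F$ has an anchored tree of depth $m$.*

**Proof.** Suppose not. Fix a shattered tree of depth $d=(3m)^{2k}$, and note that $d\ge k$ and $2^d\ge d^{(3m)^k}$. For a set $S$ of leaves, let $B(S)$ be the set of $|S|-1$ nodes at which their paths branch.

*Claim.* For every $g\in\mathcal F$, integer $n\ge d$ and set $S$ with $|S|\ge n^{3m}$, there is $S'\subseteq S$ of size $n$ such that
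$$|f(x_v)-g(x_v)|>\epsilon\quad\text{for all }f\in S',\ v\in B(S').\tag{2}$$

Assume no such $S'$ exists. We show by induction on $j$ that every $R\subseteq S$ with $|R|\ge n^{3j}$ contains the functions of a $g$-anchored tree of depth $j$. Taking $j=m$ then gives a contradiction. The case $j=0$ is trivial.

Let $M=n^{3j}$ and $|R|\ge n^3M$. Call a node *heavy* if at least $nM$ elements of $R$ lie below it. There are at least $n$ heavy nodes with no heavy child. Otherwise there would be at most $(n-1)d$ heavy nodes, with at most $nd$ non-heavy children, giving $|R|<nd\cdot nM\le n^3M$.

Fix $n$ such nodes. Their subtrees are disjoint. Let $B$ be the set of $n-1$ nodes at which their paths branch.

For $v\in B$, all functions on one side of $v$ are at distance at least $\alpha/2$ from $g$ at $x_v$. That side contains at least $nM\ge kM$ elements of $R$, so $M$ of them have values in a common cell. Let $a_v$ be one of these values. If, for some $v\in B$, at least $M$ elements of $R$ are within $\epsilon$ of $g$ at $x_v$, apply the induction hypothesis to these two sets. This gives an anchored tree of depth $j+1$ with root $x_v$.

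Otherwise, fewer than $nM$ elements of $R$ are within $\epsilon$ of $g$ at some node of $B$. Each of the $n$ subtrees then contains an element of $R$ outside this set. These elements form a set $S'$ with $B(S')=B$ that satisfies (2), contrary to assumption. This proves the claim.

Now let $S_0$ be the set of all leaves. For $i=1,\dots,k$, pick $g_i\in S_{i-1}$ and apply the claim to obtain $S_i\subseteq S_{i-1}$ of size $d^{(3m)^{k-i}}$. Finally, pick $g_{k+1}\in S_k$ and $v\in B(S_k)$.

For $i<i'$, we have $g_{i'}\in S_i$ and $v\in B(S_i)$, so $|g_{i'}(x_v)-g_i(x_v)|>\epsilon$. But an interval of length $k\epsilon$ cannot contain $k+1$ such values. ∎

## C Proofs from Section 3

**Proof of Theorem 3.1.** Choosing near-maximizers in the recursion for $V_t$ defines a design on $\mathcal X\times\mathcal Z$. Under the target $f_0$, its outcomes satisfy $y_t\sim\mathcal K(b_t)$, and $\mathbb EV_T$ is the risk of $\mathsf A$. Hence $V_0\le\beta$.

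Fix $h=h_{t-1}$ and $x=x_t$, and write
$$G(b,z)=\mathbb E_{y\sim\mathcal K(z)}V_t(h,x,b,y).$$
Let $\nu\in\Delta(N)$. By convexity, the mixture $\mathbb E_{z\sim\nu}\mathcal K(z)$ is within $\eta$ of $\mathcal K(b)$ for some $b\in N$. Since $0\le V_t\le T$,
$$\mathbb E_{z\sim\nu}G(b,z)\le G(b,b)+\eta T\le V_{t-1}(h)+\eta T.$$
The minimax theorem for finite games now gives $\mathbb E_{b\sim\mu_t}G(b,z)\le V_{t-1}(h)+\eta T$ for all $z\in N$. By the net property, the same holds for all $z\in\mathcal Z$ with $2\eta T$ in place of $\eta T$.

Apply this with $z=f^\star(x_t)$ and sum over $t$. With $\hat z=\mathsf A(h_T)$, we obtain
$$\mathbb E\sum_t\mathsf D(\hat z_t,b_t)=\mathbb EV_T\le V_0+2\eta T^2\le\beta+\varepsilon.$$
The pairs $(x_t,b_t)$ are themselves generated by a design, and the target $(x,b)\mapsto f^\star(x)$ belongs to $\mathcal F^+$. Therefore $\mathbb E\sum_t\mathsf D(\hat z_t,f^\star(x_t))\le\beta$. The relaxed triangle inequality completes the proof. ∎

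**Proof of Theorem 3.2.** The lower bound is Theorem 3.1 with $C_{\mathsf D}=2$ and $\varepsilon\to0$.

For the upper bound, run an online estimator for $\mathcal F$ with risk $R$ on the pairs $(x_t,y_t)$, and let $p_t$ be its predictions. Define
$$m_t=\frac{p_t+b_t}{2},\qquad\kappa_t=H^2(m_t,b_t),\qquad\psi_t=\sqrt{b_t/m_t},\qquad\Psi=\prod_t\psi_t(y_t),$$
with $\psi_t=1$ where $m_t=0$. Output $(b_t)$ if $\Psi\ge1$, and $(p_t)$ otherwise. The pointwise inequality $|\sqrt p-\sqrt b|\le4|\sqrt m-\sqrt b|$ gives $H^2(p_t,b_t)\le16\kappa_t$.

*Target $f_0$.* We have $\mathbb E_{b_t}[1/\psi_t]=1-\kappa_t\le e^{-\kappa_t}$, so $\mathbb E[\Psi^{-1}e^{\sum_t\kappa_t}]\le1$. Thus $\mathbb E[\mathbf 1\{\Psi<1\}\sum_t\kappa_t]\le1$, and the risk is at most $16$.

*Target $f^\star\in\mathcal F$.* Put $q_t=f^\star(x_t)$ and $e_t=H^2(p_t,q_t)$. Drop the index $t$ and let $r=\psi-1$. Then $|r|\le1$, $\mathbb E_mr=-\kappa$ and $\mathbb E_mr^2=2\kappa$. Also $\mathbb E_br\ge0$, because $\mathbb E_b\psi\ge1/\mathbb E_b[1/\psi]\ge1$. Since $p=2m-b$,
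$$\mathbb E_pr\le-2\kappa,\qquad\mathbb E_pr^2\le4\kappa.$$
Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. By Cauchy–Schwarz,
$$\mathbb E_qr\le-2\kappa+4\sqrt{2\kappa e}+2e\le-\kappa+10e.$$
It follows that $\mathbb E[\Psi\exp(\sum_t\kappa_t-10\sum_te_t)]\le1$, and hence
$$\mathbb E\Big[\mathbf 1\{\Psi\ge1\}\sum_t\kappa_t\Big]\le1+10R.$$
Since $H^2(b_t,q_t)\le2e_t+32\kappa_t$, the risk is at most $2R+32(1+10R)=322R+32$.

For Bernoulli regression, use $\frac13(z-z')^2\le H^2(\mathrm{Ber}(z),\mathrm{Ber}(z'))\le(z-z')^2$ on $[1/4,3/4]$. ∎

## D Proofs from Section 4

Below, $\|\cdot\|$ is the Euclidean norm over the observed rounds. We repeatedly use
$$\|\hat z-z\|^2+\|\hat z-z'\|^2\ge\tfrac12\|z-z'\|^2.\tag{3}$$

### D.1 Proofs from Section 4.1

Write $\rho=\rho_T(\mathcal F)$.

**Proof of Theorem 4.1(a).** Take $\alpha=\sqrt{(\rho+1)/T}$. Then $T\alpha^2>\rho$, so $d_\alpha\le\rho$. Apply Lemma B.1. ∎

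For (b) and (c), we may assume $\rho\ge8$. Fix $\alpha\le1/2$ with $\min\{d_\alpha,T\alpha^2\}\ge\rho/2$.

**Proof of Theorem 4.1(b).** Let $r=\lceil2\alpha^{-2}\log(2T)\rceil$ and $m=\min\{d_\alpha,\lfloor T/r\rfloor\}$. Then $m\ge\rho/(6\log(2T))-1$. Take a shattered tree of depth $m$ and a uniformly random leaf $u$.

The design starts at the root. At node $v$, it queries $x_v$ for $r$ rounds. It then moves to $v1$ if the average outcome exceeds $s_v$, and to $v0$ otherwise. Its baseline coordinate is
$$b_t=\mathbb E[f_u(x_t)\mid y_{<t}],$$
computed in the model with target $f_u$. This is a single deterministic design with $mr\le T$ rounds.

Both under the mixture over $u$ and under the target $f_0$, the law of $y_t$ given the past is $\mathrm{Ber}(b_t)$. So the data have the same law in both cases. By (3), (1) and the chain rule, every estimator has worst-case risk at least
$$\frac14\,\mathbb E\sum_t(f_u(x_t)-b_t)^2\ge\frac1{24}\,I(u;y_{1:mr}).$$
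By Hoeffding's inequality, the walk misses $u$ with probability at most $me^{-r\alpha^2/2}\le1/2$. Fano's inequality then gives $I(u;y_{1:mr})\ge(m/2-1)\log2$. ∎

**Proof of Theorem 4.1(c).** Apply Lemma B.2 with $d=\lfloor\rho/8\rfloor$ and $k=T^2$. This is allowed because $\alpha\ge2/\sqrt T$. It gives a tree of depth $m\ge c\rho/\log^2T-C$. Put
$$\Delta_j=a_j^1-a_j^0,\qquad r_j=\lfloor\Delta_j^{-2}\rfloor,\qquad P_j^i=\mathcal K(a_j^i)^{\otimes r_j}.$$
Then $r_j\Delta_j^2\in[1/2,1]$ and $\sum_jr_j\le4d/\alpha^2\le T$.

We define two experiments, each with $m$ blocks. In both, block $j$ queries the pair $(x_{u_{<j}},x_{v_{<j}})$ for $r_j$ rounds and observes outcomes $Y_j$. Let $\tau_j=P_j^1(Y_j)/(P_j^0(Y_j)+P_j^1(Y_j))$.

- *Experiment 1.* Draw $u$ uniformly in advance and use the target $(x,x')\mapsto f_u(x)$. After block $j$, the design draws $v_j\sim\mathrm{Ber}(\tau_j)$.
- *Experiment 2.* Draw $v$ uniformly in advance and use the target $(x,x')\mapsto f_v(x')$. After block $j$, the design draws $u_j\sim\mathrm{Ber}(\tau_j)$.

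Each experiment is a mixture of valid pairs (design, target), so its risk is at most the estimator's worst-case risk.

Idealize the experiments by replacing the target's value in block $j$ with $a_j^{u_j}$ and $a_j^{v_j}$ respectively. By (1) and Pinsker's inequality, the law of $(u,v,Y)$ changes by at most $\epsilon\sqrt{3T}$ in total variation. The loss is at most $T/4$ and changes pointwise by at most $T\epsilon$. Since $\epsilon=1/(2T^2)$, each risk changes by at most $1$.

In both idealized experiments, the triples $(Y_j,u_j,v_j)$ are independent across $j$ and have the same law. Namely, $Y_j\sim(P_j^0+P_j^1)/2$, and given $Y_j$ the two bits are independent $\mathrm{Ber}(\tau_j)$ variables. By Cauchy–Schwarz, Jensen's inequality and (1),
$$\Pr(u_j\ne v_j)=\int\frac{P_j^0P_j^1}{P_j^0+P_j^1}\ge\frac12\Big(\int\sqrt{P_j^0P_j^1}\Big)^2\ge\frac12e^{-\mathrm{KL}(P_j^0\|P_j^1)}\ge\frac{e^{-6}}2.$$
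By (3), the two idealized risks sum to at least
$$\frac12\sum_jr_j\Delta_j^2\Pr(u_j\ne v_j)\ge e^{-6}m/8.$$
This proves the bound on $\mathsf{Off}_T(\mathcal F^{(2)})$.

For $\mathsf{On}_T(\mathcal F)$, keep only the first coordinate of Experiment 1. In the idealized experiment, predictions made during block $j$ learn about $u_j$ only through $Y_j$. Each therefore has expected error at least $\Delta_j^2\,\mathbb E[\tau_j(1-\tau_j)]=\frac12\Delta_j^2\Pr(u_j\ne v_j)$. Summing gives the same bound. ∎

**Proof of Proposition 4.1.** For $\sigma\in\{+1,-1\}$, define affine functions of a scalar $w$ by
$$z_1^\sigma(w)=w,\qquad z_{t+1}^\sigma(w)=\sigma\sqrt2\,\big(z_t^\sigma(w)-y_t/2\big).$$
Let $x_t\in\mathbb R^4$ list the slope and intercept of $z_t^+$, followed by those of $z_t^-$. This is a deterministic design.

Draw $\sigma$ uniformly and $w\sim\mathcal N(0,1)$. Set $\theta=(w,1,0,0)$ if $\sigma=+1$, and $\theta=(0,0,w,1)$ otherwise. Then $\langle\theta,x_t\rangle=z_t^\sigma(w)$.

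By induction, $z_t^\sigma(w)\sim\mathcal N(0,1)$ given $(\sigma,y_{<t})$, since conditioning further on $y_t$ gives $\mathcal N(y_t/2,1/2)$. Hence the outcomes are i.i.d. $\mathcal N(0,2)$ and independent of $\sigma$.

The posterior means $m_t^\sigma=\mathbb E[z_t^\sigma(w)\mid\sigma,y_{1:T}]$ satisfy
$$m_t^\sigma=y_t/2+\sigma m_{t+1}^\sigma/\sqrt2,\qquad m_{T+1}^\sigma=0.$$
For $t<T$, the difference $m_t^+-m_t^-$ is a linear form in the outcomes with coefficient $1/\sqrt2$ on $y_{t+1}$. Its second moment is therefore at least $1$. The Bayes risk is at least $\frac14\sum_t\mathbb E(m_t^+-m_t^-)^2\ge(T-1)/4$. ∎

### D.2 Proofs from Section 4.2

**Proof of Theorem 4.2.** Apply Lemma B.3 with $k=\lceil8\sqrt m\rceil$, noting that $2k\le17\sqrt m$. This gives a $g$-anchored tree of depth $m$ with $\epsilon\le1/(16\sqrt m)$. For a binary class, any Littlestone tree is anchored at any $g\in\mathcal F$ with $\epsilon=0$, after relabeling children.

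Set $p=1/(4\sqrt m)$. We define three laws for $(u,y)$. In each, round $j\le m$ queries $x_j=x_{u_{<j}}$.

- Under $P_1$, the bits $u_j$ are i.i.d. $\mathrm{Ber}(p)$ and drawn in advance. The target is $f_u$.
- Under $\tilde P_1$, the bits have the same law, but $y_j\sim\mathcal K(g(x_j))$ if $u_j=0$ and $y_j\sim\mathcal K(a_{u_{<j}})$ if $u_j=1$.
- Under $P_0$, the target is $g$. After seeing $y_j$, the design draws $u_j$ from $\tilde P_1(u_j\mid u_{<j},y_j)$.

Both $P_0$ and $P_1$ are mixtures of valid pairs (design, target). By (1), $\mathrm{KL}(P_1\|\tilde P_1)\le6m\epsilon^2\le3/128$.

The laws $\tilde P_1$ and $P_0$ differ only in the conditional laws of the outcomes given the past. Using the identity $\chi^2((1-p)Q+pQ'\|Q)=p^2\chi^2(Q'\|Q)$,
$$\mathrm{KL}(\tilde P_1\|P_0)\le\tfrac32mp^2=3/32.$$
Pinsker's inequality now gives $\mathrm{TV}(P_0,P_1)\le1/3$.

Every binomial variable is at least the floor of its mean with probability at least $1/2$. So with $P_1$-probability at least $1/2$, we have $\sum_ju_j\ge\lfloor\sqrt m/4\rfloor\ge\sqrt m/8$. On this event, $\|f_u-g\|^2\ge\alpha^2\sqrt m/32$. The event has mass at least $1/6$ under $\min(P_0,P_1)$. By (3), the two risks sum to at least $\alpha^2\sqrt m/384$, which proves the bound.

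Finally, suppose $\mathsf{Off}_T=o(\sqrt T)$. Taking $m=T$ shows that every $d_\alpha$ is finite. Lemma B.1 then gives $\mathsf{On}_T=o(T)$. ∎

Write $\xi_t=y_t-f^\star(x_t)$. These are conditionally $1$-sub-Gaussian martingale differences.

**Proof of Theorem 4.3(a).** Choose a threshold $\hat f$ minimizing $|\sum_t(y_t-\hat f(x_t))|$. The difference $\hat f-f^\star$ has constant sign and magnitude $0$ or $1/2$. Therefore
$$\|\hat f-f^\star\|^2=\frac12\Big|\sum_t(\hat f-f^\star)(x_t)\Big|\le\Big|\sum_t\xi_t\Big|,$$
which has expectation at most $\sqrt T$.

For the online bound, let the design run binary search on a uniformly random $\theta\in[0,1]$. Given the past, each new value is uniform on $\{1/4,3/4\}$ and has variance $1/16$. ∎

**Proof of Theorem 4.3(b).** *Construction.* Let $L=\lfloor\log_2T\rfloor+1$, and let $\mathcal X$ be the binary strings of length at most $T$. Write $[v]_j$ for the prefix of $v$ of length $2^j\lfloor|v|/2^j\rfloor$. Thus $[v]_0=v$ and $[v]_L$ is empty. For $u\in\{0,1\}^T$, define
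$$f_u(v)=\frac14+\frac14\mathbf 1\{v\preceq u\}+\frac1{4L}\sum_{j=1}^L\mathbf 1\{[v]_j\preceq u\}.$$

*Online bound.* At $x_t=u_{<t}1$, the value $f_u(x_t)$ depends only on $u_{\le t}$, and it increases by at least $1/4$ when $u_t$ changes from $0$ to $1$. Hence $d_{1/4}\ge T$. Taking $u$ uniform gives $\mathsf{On}_T\ge T/64$.

*Where two functions disagree.* Suppose $u$ and $u'$ first differ at position $s$. For $0\le j<L$, let $s_j=2^j\lceil s/2^j\rceil$ and define
$$C_j(u)=\{v:[v]_j=u_{\le s_j}\},$$
taken to be empty if $s_j>T$. Define $C_j(u')$ in the same way.

Let $v\in C_j(u)$. Every common prefix of $v$ and $u'$ has length less than $s$, so it is also a prefix of $u$. Moreover, $[v]_j$ is a prefix of $u$ but not of $u'$. Hence $f_u-f_{u'}\ge1/(4L)$ on $C_j(u)$. The symmetric statement holds on $C_j(u')$.

These $2L$ sets cover all disagreements. Indeed, if $f_u(v)\ne f_{u'}(v)$, then some $[v]_i$ of length at least $s$ is a prefix of one of the two strings, say $u$. Let $j\ge i$ be the largest index with $|[v]_j|\ge s$. Then $j<L$ and
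$$|[v]_j|\le|[v]_{j+1}|+2^j<s+2^j.$$
So $|[v]_j|=s_j$, and $v\in C_j(u)$.

*Offline bound.* For $0\le j<L$ and each round $t_0$, let
$$I_{j,t_0}=\{t\ge t_0:[x_t]_j=[x_{t_0}]_j\}.$$
Whether $t$ belongs to this set is determined before $y_t$ is drawn. Put $\lambda=\log(2LT^3)$. Apply the sub-Gaussian martingale bound to the first $n$ selected terms, and take a union bound over $(j,t_0,n)$. With probability at least $1-1/T$,
$$\Big|\sum_{t\in I}(y_t-f(x_t))\Big|\le\sqrt{2\lambda|I|}\quad\text{for all }I=I_{j,t_0}\tag{4}$$
holds for $f=f^\star$. Output any $\hat f$ in the class that satisfies (4), if one exists.

On this event, suppose $\hat f\ne f^\star$, and consider one of the $2L$ sets associated with this pair. The rounds whose covariates lie in it, if any, form one of the sets $I_{j,t_0}$. Applying (4) to both functions gives $|I|/(4L)\le2\sqrt{2\lambda|I|}$, so $|I|\le128L^2\lambda$.

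Thus $\hat f$ and $f^\star$ differ in at most $256L^3\lambda$ rounds. The risk is at most $64L^3\lambda+1\le C\log^4T$. ∎

## E Proofs from Section 5

**Proof of Proposition 5.1.** In round $t$, draw independent standard Gaussians $g_0,\dots,g_{L-1}$ with average $\bar g$, and set
$$y_t^{(j)}=y_t+\sqrt L\,(g_j-\bar g).$$
A covariance calculation shows that the noises $y_t^{(j)}-f^\star(x_t)$ are i.i.d. $\mathcal N(0,L)$ across both $t$ and $j$.

When a dyadic block $I$ of $2^j$ rounds ends, run the fixed-design estimator on $(x_t,y_t^{(j)})_{t\in I}$. No output uses these copies before the block ends. The covariates of $I$ are therefore independent of their noises, and the fixed-design guarantee applies. There are at most $2T$ blocks, so with probability at least $1-\delta$ all of them have error at most $\beta_0$.

Before round $t$, partition $\{1,\dots,t-1\}$ into at most $L$ completed dyadic blocks and concatenate their fitted values. The resulting vector is within squared distance $L\beta_0$ of $f^\star$. Output any $\hat f_t\in\mathcal F$ within that squared distance of the vector. By the triangle inequality, its error is at most $4L\beta_0$. ∎
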